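# Delay–Power Scaling Laws for Wireless Links with Clarke Fading, and the Value of Channel Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the order of the minimum average delay of a link with Bernoulli arrivals over Rayleigh fading with Clarke's Doppler spectrum, when the power budget exceeds its minimum by a small $\delta$. The maximum Doppler frequency is assumed to be below half the slot rate. Suppose first that the modulation is fixed and that the scheduler causally observes the amplitude quantized to $M$ states. If the arrival rate exceeds the probability of the best state and is not one of finitely many breakpoints, the optimal delay is $\Theta(\log^2(1/\delta)/\log\log(1/\delta))$. Queue thresholds that depend only on the current channel state, which are optimal for independent and Markov fading, attain only $\Theta(\log^2(1/\delta))$. We also find the optimal order for thresholds that depend on the last $W$ states, uniformly in $W$. At the breakpoints the optimal delay is $\Theta(\delta^{-1}\log(1/\delta))$. With exact channel inversion or Shannon rate adaptation, the Berry–Gallager order $\delta^{-1/2}$ is attainable over a Rayleigh channel with a Doppler spectral density if and only if that density is square integrable. For Clarke's spectrum the order is $\delta^{-1/2}\log(1/\delta)$.

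## I. Introduction

A transmitter with a buffer can save power by holding its packets until the channel improves. Cross-layer design asks how much delay this saving costs and which scheduling rule pays the least. The answers depend on how the fading evolves in time, and the known ones rest mostly on independent or Markov models.

Let $\delta$ be the excess of the power budget over the least power that supports the traffic. Berry and Gallager [2] proved a delay lower bound of order $\delta^{-1/2}$ for strictly convex power functions. Neely [3] attained it within a logarithm under independent and identically distributed (i.i.d.) fading. For piecewise linear power curves he obtained $O(\log(1/\delta))$ inside a linear piece and $O(1/\delta)$ at a breakpoint. Matching lower bounds for monotone policies were given in [4], and the logarithmic lower bound was extended to a class of ergodic channels in [5].

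A parallel line of work identifies the optimal scheduler. Liu, Chen and Letaief [1] treated fixed modulation over an i.i.d. $M$-state channel and showed that one queue threshold per channel state is optimal. Threshold structure was later established for bursty traffic [6], Markov channels [7] and partially observed Markov channels [8].

The standard physical model of a mobile channel, however, is Clarke's [9]. It is not Markov, and the limits of its Markov approximations have long been discussed [10]. To our knowledge, the optimal delay–power law has not been determined for it.

In this paper we determine this law for the link of [1] and for links with continuous adaptation. Each of the three classical laws changes. With $\Lambda=\log(1/\delta)$, the orders of the optimal delay are as follows.

| Link and policy class | i.i.d. fading | Clarke fading |
|---|---|---|
| $M$ states, rate inside a linear piece other than the first, all causal policies | $\Lambda$ | $\Lambda^2/\log\Lambda$ |
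| Same link, thresholds using the last $W$ states | $\Lambda$ | $\Lambda^2/\log(1+\min\{W,\Lambda\})$ |
| $M$ states, rate at a breakpoint | $1/\delta$ | $\Lambda/\delta$ |
| Channel inversion or rate adaptation | $1/\sqrt\delta$ | $\Lambda/\sqrt\delta$ |

The first two rows are the main result. The scheduler keeps packets in reserve so that a long burst of good slots is not wasted. Clarke's spectrum is unbounded at the edges of the Doppler band, so such bursts are far more likely than in a Markov model. The singularities are one-sided, and we show that this forces the most likely bursts to have faint precursors. A moving average of the observed states detects them. Thresholds on the current state cannot, and they lose an unbounded factor in delay however they are tuned.

Several tools are borrowed. Subexponential deviations caused by an unbounded spectrum are familiar for Gaussian processes [11], [12]. Jensen's inequality is a classical uncertainty principle for one-sided spectra [13]. Variances of order $n\log n$ go back to Breuer and Major [14], and our moment bound follows the method of Nourdin and Nualart [15]. Steering the queue towards a reserve level comes from [2], [3]. That a graded price can save a logarithm over a two-level price is known in queue pricing [16].

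Sections II and III give the model and the optimization problem. Section IV proves the main result, Section V treats breakpoints and continuous adaptation, and Section VI concludes.

## II. System Model

### A. System Description

Time is slotted. The arrivals $a_t$ are i.i.d. Bernoulli with mean $\alpha\in(0,1)$. The buffer is unlimited, and its content obeys
$$q_t=q_{t-1}+a_t-v_t\ge0,\qquad q_0=0,$$
where $v_t$ is the amount sent in slot $t$.

The gain $(g_t)_{t\in\mathbb Z}$ is a stationary, circularly symmetric complex Gaussian process, independent of the arrivals, with
$$r_n=\mathbb E\,g_{t+n}\overline{g_t}=\int_{-\pi}^{\pi}e^{in\omega}S(\omega)\,d\omega,\qquad r_0=1 .$$
Clarke's spectrum with maximum Doppler shift $\omega_d\in(0,\pi)$ is
$$S_0(\omega)=\frac{\mathbf 1\{|\omega|<\omega_d\}}{\pi\sqrt{\omega_d^2-\omega^2}},$$
for which $r_n=J_0(\omega_dn)$. We call $S$ *Clarke-type* if, for some constant $C_0$,
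$$C_0^{-1}S_0\le S\le C_0(S_0+1).\tag{1}$$
This covers planar scattering with any angular power density bounded above and away from zero. It also allows an added component with bounded spectrum, so exact band limitation is not needed.

Sending $v$ in slot $t$ costs power $\Phi_t(v)$. We consider three links.

- **(L1) Fixed modulation with $M$ states**, as in [1]. Fix $0=F_0<F_1<\dots<F_M=1$ and $0<P_1<\dots<P_M$. The state is $h_t=m$ when $F_{m-1}<e^{-|g_t|^2}\le F_m$, so $\Pr\{h_t\le m\}=F_m$. Here $v\in\{0,1\}$ and $\Phi_t(v)=P_{h_t}v$. We call $F_1,\dots,F_{M-1}$ the *breakpoints*.
- **(L2) Channel inversion.** Here $v\in\{0,1\}$ and $\Phi_t(v)=v/|g_t|^2$.
- **(L3) Rate adaptation**, as in [2]. Here $v\in[0,\infty)$ and $\Phi_t(v)=(e^{\chi v}-1)/(\chi|g_t|^2)$, where $\chi>0$ is the packet size.

### B. Scheduling Policies

Let $\zeta_t$ be i.i.d. uniform variables on $[0,1]$, independent of everything else. A *causal policy* chooses $v_t$ from the arrivals, the variables $\zeta_s$ and the channel observations of all slots $s\le t$. It need not be stationary. The observation is $h_s$ in (L1), and $|g_s|$ in (L2) and (L3).

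In (L1), a *threshold policy with memory $W$* has the form
$$v_t=\psi(q_{t-1};\,a_t,\zeta_t,h_{t-W+1},\dots,h_t),$$
with $\psi$ nondecreasing in its first argument. The randomized threshold policies of [1] and [7] have memory $W=1$.

## III. Problem Formulation

### A. Delay, Power and the Optimization Problem

The average delay, expressed through Little's law, and the average power are
$$\bar D=\frac1\alpha\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb Eq_t,\qquad \bar P=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\Phi_t(v_t).$$
Let $\lambda$ be a price at which some minimizer of $\Phi_t(v)-\lambda v$, randomized if necessary, has mean $\alpha$. In (L1) we take $\lambda=P_k$ if $F_{k-1}<\alpha<F_k$, and $\lambda=(P_k+P_{k+1})/2$ if $\alpha=F_k$. The least power that supports rate $\alpha$ is
$$P_{\min}=\lambda\alpha+\mathbb E\min_v\{\Phi_t(v)-\lambda v\}.$$
We study
$$D^*(\delta)=\inf\{\bar D:\ \bar P\le P_{\min}+\delta\},$$
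where the infimum is over causal policies. We write $D_W^*(\delta)$ for the infimum over threshold policies with memory $W$.

Define the loss in slot $t$ by
$$e_t(v)=\Phi_t(v)-\lambda v-\min_{v'}\{\Phi_t(v')-\lambda v'\}\ge0 .$$
The queue grows by at most one per slot, so $\sum_{t\le n}\mathbb Eq_t\ge(\mathbb Eq_n)^2/2$. If $\bar D<\infty$, then $\mathbb Eq_n/n\to0$ and the throughput is $\alpha$. Therefore
$$\bar P-P_{\min}=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb Ee_t(v_t).\tag{2}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They and the constants implicit in $\asymp$ depend on the model, but never on $\delta$, $W$ or the policy. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### B. Properties of the Fading Process

Put $V_n=\sum_{s,t=1}^n|r_{s-t}|^2$.

**Lemma 1.** *For every $S$, we have $V_n\ge n$ and $V_n/n\uparrow2\pi\int S^2\in[1,\infty]$. If $S$ is Clarke-type, then $V_n\asymp n\log(en)$, and the covariance matrix of $n$ consecutive gains has norm at most $C\sqrt n$.*

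*Proof.* The first claims follow from $V_n/n=\sum_j(1-|j|/n)^+|r_j|^2$ and Parseval's identity. Next,
$$V_n=\iint\Big|\sum_{t=1}^ne^{it(\omega-\omega')}\Big|^2S(\omega)S(\omega')\,d\omega\,d\omega'$$
is monotone in $S$, and adding a constant to $S$ changes only $r_0$. By (1) it suffices to treat $S_0$. For that spectrum, $|r_j|^2=(1+\sin2\omega_dj)/(\pi\omega_dj)+O(j^{-2})$ for $j\ge1$, which gives the stated order.

The matrix norm is the supremum of $\int|f|^2S$ over $f=\sum_{t=1}^nz_te^{it\omega}$ with $\|z\|=1$. Within $1/n$ of $\pm\omega_d$, use $|f|^2\le n$ and the fact that $S$ has mass $O(n^{-1/2})$ there. Elsewhere use $S\le C\sqrt n$. ∎

We use two standard Gaussian facts [17].

*Concentration.* Let $\Psi$ be a real $K$-Lipschitz function of a Gaussian vector whose covariance has norm at most $\Sigma$. Then, for $u>0$ and $p\ge1$,
$$\Pr\{\Psi-\mathbb E\Psi\ge u\}\le e^{-u^2/(2K^2\Sigma)},\qquad\|\Psi-\mathbb E\Psi\|_p\le CK\sqrt{p\Sigma}.\tag{3}$$
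For a stationary sequence, one may take $\Sigma$ to be $2\pi$ times the supremum of its spectral density.

*Cameron–Martin formula.* Let $x_t=\int e^{it\omega}\hat x(\omega)\,d\omega$ be deterministic, with $\|x\|_S^2:=\int|\hat x|^2/S<\infty$. The law of $g+x$ has a density with respect to that of $g$, and this density has second moment $e^{2\|x\|_S^2}$. Hence every bounded functional $X$ satisfies
$$\big(\mathbb EX(g+x,a,\zeta)\big)^2\le e^{2\|x\|_S^2}\;\mathbb EX(g,a,\zeta)^2.\tag{4}$$

## IV. Analysis of Delay Optimal Scheduling with $M$ States

### A. The Optimal Tradeoff

**Theorem 2.** *Consider (L1) with a Clarke-type spectrum, and let $F_{k-1}<\alpha<F_k$ for some $2\le k\le M$. Put $\Lambda=\log(1/\delta)$. For all sufficiently small $\delta$, uniformly in $W\ge1$,*
$$D^*(\delta)\asymp\frac{\Lambda^2}{\log\Lambda},\qquad D_W^*(\delta)\asymp\frac{\Lambda^2}{\log(1+\min\{W,\Lambda\})}.$$

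*Remark.* For every fixed $W$, threshold policies lose a factor of order $\log\log(1/\delta)$. They are order-optimal exactly when $W$ grows at least as a positive power of $\log(1/\delta)$.

The hypotheses of Theorem 2 hold throughout this section. Write $\rho=F_{k-1}=e^{-R^2}$ and
$$G_t=\mathbf 1\{h_t<k\}=\mathbf 1\{|g_t|\ge R\},$$
and call slot $t$ *good* if $G_t=1$. Idling in a good slot loses between $P_k-P_{k-1}$ and $P_k$. Transmitting in a good slot, taking either action in state $k$, and idling in a worse state all lose nothing.

### B. Lower Bound by a Hidden Burst

We first construct a perturbation that creates a burst of good slots while barely changing the past.

**Lemma 3.** *Fix an integer $J\ge3$. There are $N_0$ and $C$ with the following property. For integers $N\ge N_0$ and $L\ge4eN/\omega_d$, and $T=JL$, some sequence $x$ satisfies*
$$|x_t|\ge\tfrac12\ \ (2L\le t\le T),\qquad\sum_{t\le0}|x_t|\le Le^{-N},\qquad\|x\|_S^2\le C\sqrt{TN}.$$

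*Proof.* Put $b=e/L$ and define the probability mass function
$$\kappa(s)=Z^{-1}\Big(\frac{\sin bs}{bs}\Big)^{2N},\qquad s\in\mathbb Z .$$
Its Fourier transform is supported in $[-2Nb,2Nb]$. The terms with $|bs|\le N^{-1/2}$ show that $Z\ge cL/\sqrt N$. Since $\kappa(s)\le Z^{-1}e^{-2N}(L/|s|)^{2N}$, for large $N_0$ we get
$$\sum_{|s|\ge L}|s|\kappa(s)\le C\sqrt N\,Le^{-2N}\le Le^{-N}.\tag{5}$$

Let $\varphi_t=\sum_{j=L}^{2T}\kappa(t-j)$ and $x_t=\varphi_te^{i(\omega_d-2Nb)t}$. By (5), $\sum_{t\le0}\varphi_t\le Le^{-N}$, and $\varphi_t\ge1-e^{-N}$ on $[2L,T]$. Also $\sum\varphi_t^2\le\sum\varphi_t\le2T$.

The transform of $x$ is supported in $[\omega_d-4Nb,\omega_d]\subset[0,\omega_d]$, where $S\ge c\sqrt{L/N}$. Parseval's identity gives $\|x\|_S^2\le CT\sqrt{N/L}\le C\sqrt{TN}$. ∎

*Proof of the lower bounds in Theorem 2.* Take a policy with $\bar D<\infty$ and $\bar P\le P_{\min}+\delta$. It is either a threshold policy with memory $W$ or an arbitrary causal policy. In the second case put $W=\infty$.

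The slots $s$ with $\mathbb Eq_s\le2\bar D+1$ have lower density at least $1/2$. Fix one and relabel it as slot $0$. Put $\gamma=(1-\alpha)/4$ and $J=\lceil2/\gamma\rceil$. Choose $K$ with $\Pr\{|g_t|>K/2-R\}\le\gamma$. Apply Lemma 3 with
$$L=\lceil C_1(\bar D+1)\rceil,\quad T=JL,\quad W'=\min\{W,T\},\quad N=N_1+\lceil\log W'\rceil .$$
We choose the constant $N_1\ge N_0$ large and then $C_1$ large. Since $N\le N_1+1+\log(JL)$, the hypothesis on $L$ holds.

Run the policy on $g$ and on $g'=g+Kx$, with the same arrivals and randomization. Primes mark the second run.

Let $\Delta$ count the slots $t\le0$ with $h_t'\ne h_t$. The density of $|g_t|$ is bounded, so
$$\mathbb E\Delta\le C\sum_{t\le0}|x_t|\le CLe^{-N}.$$
We claim that
$$\min\{q_0',T\}\le q_0+W'\Delta.\tag{6}$$
For any causal policy, $\Delta=0$ implies $q_0'=q_0$. This proves (6) when $W'=T$. For a threshold policy, $|q'_t-q_t|$ cannot increase in a slot where the two windows of states agree. The windows disagree in at most $W\Delta$ slots up to slot $0$, and in each of these the distance increases by at most one. This proves (6) when $W'=W$.

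For large $N_1$ and $C_1$, (6) gives $\mathbb E\min\{q_0',T\}\le\gamma T$.

Let $X=\sum_{t=1}^TG_t(1-v_t)\in[0,T]$ count the wasted good slots. At most $q_0'+\sum_{t=1}^Ta_t$ packets can be sent in slots $1,\dots,T$ of the second run. Therefore
$$X'\ge\sum_{t=1}^T(G_t'-a_t)-\min\{q_0',T\}.$$
Since $\mathbb EG_t'\ge1-\gamma$ on $[2L,T]$, we obtain
$$\mathbb EX'\ge\big((1-\gamma)^2-\alpha-\gamma\big)T\ge\gamma T.$$
By (4) and $X^2\le TX$, it follows that $\mathbb EX\ge\gamma^2Te^{-C\sqrt{TN}}$.

Sum this over all admissible starting slots. Each slot lies in at most $T$ of the windows, so (2) gives $\delta\ge ce^{-C\sqrt{TN}}$. Hence
$$\Lambda^2\le CT\log(1+\min\{W,T\}).$$
If $T\le\Lambda^2$, the last logarithm is at most $2\log(1+\min\{W,\Lambda\})$. Whether or not $T\le\Lambda^2$, we conclude that
$$T\ge c\Lambda^2/\log(1+\min\{W,\Lambda\}).$$
Since $T\asymp\bar D+1$, both lower bounds follow. ∎

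### C. Precursors of a Burst

Write $\langle z\rangle_t=W^{-1}\sum_{s=t-W+1}^tz_s$ for the moving average. Put $\tau=W^{-1/20}$ and define the *alarm*
$$A_t=\mathbf 1\{\langle G\rangle_t>\rho+\tau\}.$$
Part (c) of the next lemma is the key estimate. If the alarm is silent in a fixed fraction of the slots, the probability of a burst has an extra factor $\sqrt{\log W}$ in its exponent.

**Lemma 4.** *For each $\epsilon\in(0,1)$ there are $c$, $C$ and $W_0$ such that the following hold, with all sums over $1\le t\le n$.*

*(a) For all $m$ and $n$, $\ \Pr\{|\sum\mathbf 1\{h_t\le m\}-F_mn|\ge\epsilon n\}\le Ce^{-c\sqrt n}$.*

*(b) For $W_0\le W\le n$, $\ \Pr\{\sum A_t\ge\epsilon n\}\le e^{-cn^{3/10}}$.*

*(c) For $W_0\le W\le n$,*
$$\Pr\Big\{\sum G_t\ge(\rho+\epsilon)n,\ \ \sum(1-A_t)\ge\epsilon n\Big\}\le Ce^{-c\sqrt{n\log W}}.$$

*Proof.* For (a), bound the indicator above and below by Lipschitz functions of $g_t$ whose means are within $\epsilon/2$ of $F_m$. Their sums are $C\sqrt n$-Lipschitz. Apply (3) with $\Sigma=C\sqrt n$, as Lemma 1 allows.

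Parts (b) and (c) share one estimate. Let $I=\{2-W,\dots,n\}$. Let $y$ be a stationary circular Gaussian sequence with spectral density at most $S$, whose covariance on $I$ has norm at most $\Sigma$. For a deterministic sequence $x$ and a $(2/\tau)$-Lipschitz function $f:\mathbb C\to[0,1]$, put
$$\Psi=\Big(\sum_{t=1}^n\big\langle f(x+y)-\mathbb Ef(x+y)\big\rangle_t^2\Big)^{1/2}.$$
Each moving average is a $2/(\tau\sqrt W)$-Lipschitz function of $W$ consecutive values of $y$. By (3) and Lemma 1, its variance is at most $C\tau^{-2}W^{-1/2}=C\tau^8$. Thus $\mathbb E\Psi\le C\tau^4\sqrt n$.

Averaging contracts the Euclidean norm, so $\Psi$ is $(2/\tau)$-Lipschitz. For large $W_0$, (3) and $\tau^4\ge n^{-1/5}$ give
$$\Pr\big\{\Psi\ge\tfrac12\tau\sqrt{\epsilon n}\big\}\le e^{-c\tau^4n/\Sigma}\le e^{-cn^{4/5}/\Sigma}.\tag{7}$$

For (b), take $x=0$ and $y=g$. Let $f$ equal $1$ for $|z|\ge R$ and $0$ for $|z|\le R-\tau/2$. The density of $|g_t|$ is below one, so $\mathbb Ef(g_t)\le\rho+\tau/2$. Each alarm therefore contributes at least $\tau^2/4$ to $\Psi^2$. Now use (7) with $\Sigma=C\sqrt n$.

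For (c), write $g=x+y$, where $x$ carries the frequencies $\omega_d-n^{-1/2}\le|\omega|\le\omega_d$ and $y$ carries the rest. The two processes are independent. By (1), the spectral density of $y$ is at most $Cn^{1/4}$, and $\sigma^2:=\mathbb E|x_t|^2\le Cn^{-1/4}$. Moreover,
$$x_t=e^{-i\omega_dt}u_1(t)+e^{i\omega_dt}\,\overline{u_2(t)}.\tag{8}$$
Each $u_j$ is a smooth stationary circular Gaussian process on $\mathbb R$. Its spectral density is supported on $0\le\nu\le n^{-1/2}$ and is at most $C\nu^{-1/2}$.

We work on the event in (c), and take $W_0$ large after all other constants are fixed. Steps 1–3 discard events of probability at most $Ce^{-cn^{11/20}}$. This is within the claimed bound because $W\le n$.

*Step 1: the burst makes $x$ large.* Fix a Lipschitz function $f_0\ge\mathbf 1\{|z|\ge R\}$ that is a nondecreasing function of $|z|$ and has $\mathbb Ef_0(g_t)\le\rho+\epsilon/4$. Then $\mathbb Ef_0(y_t)\le\rho+\epsilon/4$ as well. By (3), $\sum f_0(y_t)\le(\rho+\epsilon/2)n$ except with probability $e^{-cn^{3/4}}$. Since $\sum f_0(g_t)\ge(\rho+\epsilon)n$, we get $\sum|x_t|\ge cn$. By (8) and the Cauchy–Schwarz inequality,
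$$\sum_{t=1}^n|u_j(t)|^2\ge c_1n\quad\text{for some }j\in\{1,2\}.\tag{9}$$

*Step 2: silence makes $x$ very small in many slots.* Let $f$ be $(2/\tau)$-Lipschitz, equal to $0$ for $|z|\le R$ and to $1$ for $|z|\ge R+\tau$. Put $\mu_t=\mathbb E[f(g_t)\mid x]$.

For fixed $z$, the law of $|z+g_0|^2$ is a mixture of Gamma laws of shape $1+j$, with $j$ Poisson of mean $|z|^2$. Hence
$$\Pr\{|z+g_0|\ge R\}\ge\rho+\rho R^2(1-e^{-|z|^2}).$$
The laws of $y_t$ and $g_t$ differ by $O(\sigma^2)=O(\tau)$ in total variation. The annulus $R\le|z|\le R+\tau$ has area $O(\tau)$. Consequently,
$$\mu_t\ge\rho+c\min\{|x_t|^2,1\}-C\tau.\tag{10}$$

Apply (7) conditionally on $x$, with $\Sigma=Cn^{1/4}$. We may then assume $\Psi\le\tau\sqrt n$. Let $\mathcal Q=\{1\le t\le n:A_t=0\}$. Since $f(g_t)\le G_t$,
$$\sum_{t\in\mathcal Q}\langle\mu\rangle_t\le\sum_{t\in\mathcal Q}\langle G\rangle_t+\sqrt n\,\Psi\le\rho|\mathcal Q|+2\tau n .$$
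Define the weights $w_s=|\mathcal Q\cap[s,s+W-1]|/W$. They vanish outside $I$, lie in $[0,1]$, sum to $|\mathcal Q|\ge\epsilon n$, and satisfy $|w_{s+1}-w_s|\le1/W$. By (10),
$$\sum_sw_s\min\{|x_s|^2,1\}\le C\tau n .$$
The indices $s\in I$ with $\max\{|x_s|,|x_{s+1}|\}>\tau^{1/4}$ therefore have total weight at most $C\sqrt\tau\,n+2n/W$. So at least $3\epsilon n/4$ indices $s\in I$ satisfy $|x_s|,|x_{s+1}|\le\tau^{1/4}$.

*Step 3: both envelopes are very small on a large set.* The variable $|u_j'(t)|^2$ is exponential with mean at most $1/n$. By convexity, $\Xi_j=\int_{-n}^{n+1}|u_j'|^2$ satisfies $\mathbb Ee^{\Xi_j/6}\le2$. We may thus assume $\Xi_1,\Xi_2\le\tau n$. Then $u_1$ and $u_2$ both oscillate by at most $\tau^{1/4}$ on $[s,s+1]$, for all but $2\sqrt\tau\,n$ indices $s\in I$.

At least $\epsilon n/2$ indices have both this property and that of Step 2. For such an $s$, let $z_1$ and $z_2$ be the two terms of (8) at $t=s$. Then
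$$z_1+z_2=O(\tau^{1/4}),\qquad e^{-i\omega_d}z_1+e^{i\omega_d}z_2=O(\tau^{1/4}).$$
Since $\sin\omega_d\ne0$, both $z_1$ and $z_2$ are $O(\tau^{1/4})=O(W^{-1/80})$. Put $\beta=W^{-1/200}$. We have found a set $\mathcal E\subset[-n,n+1]$ of Lebesgue measure at least $\epsilon n/2$ on which $|u_1|,|u_2|\le\beta^2$.

*Step 4: the uncertainty principle.* Let $u$ be $u_1$ or $u_2$. For a constant $K$ fixed below, define the Poisson kernel
$$\Pi(s)=\frac{b}{\pi(s^2+b^2)},\qquad b=\frac{Kn}{\log W}\le n .$$
Almost surely,
$$\log|(\Pi*u)(t)|\le(\Pi*\log|u|)(t).\tag{11}$$
Indeed, a finite linear combination of exponentials $e^{i\nu s}$ with $\nu\ge0$ is bounded and analytic in the upper half-plane, and for it (11) is Jensen's inequality. Along a subsequence, the Riemann sums of the spectral integral of $u$ converge to $u$ in $L^2(ds/(1+s^2))$ almost surely. Pass to the limit with $\log(|u|+\eta)$ on the right, and then let $\eta\downarrow0$.

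For $1\le t\le n$, the weight $\varpi=(\Pi*\mathbf 1_{\mathcal E})(t)$ satisfies
$$\varpi\ge\frac{b}{5\pi n^2}\cdot\frac{\epsilon n}2=\frac{\epsilon K}{10\pi\log W}.$$
Fix $K$, depending only on $\epsilon$, so that $\beta^\varpi\le1/2$. We have $\log|u|\le\log(|u|+\beta)+\mathbf 1_{\mathcal E}\log\beta$ everywhere. By (11) and the concavity of the logarithm,
$$|(\Pi*u)(t)|\le\tfrac12\big((\Pi*|u|)(t)+\beta\big).$$
Put $U_t=\int\Pi(s)|u(t+s)-u(t)|\,ds$. The left side is at least $|u(t)|-U_t$, while $(\Pi*|u|)(t)\le|u(t)|+U_t$. Hence
$$|u(t)|\le3U_t+\beta .$$
By (9), for one of the two envelopes the vector $U=(U_1,\dots,U_n)$ has $\|U\|\ge c_2\sqrt n$.

*Step 5: this is unlikely.* For fixed $s$, the sequence $u(t+s)-u(t)$ has variance at most $4\sigma^2$. Its spectral density is at most $C\min\{1,\nu^2s^2\}\nu^{-1/2}\le C|s|^{1/2}$. Apply (3) to its Euclidean norm over $1\le t\le n$, and integrate against $\Pi$ by Minkowski's inequality. For every $p\ge1$, this gives
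$$\big\|\,\|U\|\,\big\|_p\le2\sigma\sqrt n+C\sqrt p\int\Pi(s)|s|^{1/4}ds\le2\sigma\sqrt n+C\sqrt p\,b^{1/4}.$$
Take $p=c_3n/\sqrt b=c_3\sqrt{n\log W/K}$ with $c_3$ small. The right side is then at most $c_2\sqrt n/e$. Markov's inequality gives $\Pr\{\|U\|\ge c_2\sqrt n\}\le e^{-p}$, which proves (c). ∎

### D. An Order-Optimal Scheduler

*Proof of the upper bounds in Theorem 2.* Put $\epsilon=\frac14\min\{\alpha-\rho,F_k-\alpha\}$ and take $W_0$ from Lemma 4. If $W<W_0$, redefine $A_t\equiv0$. For an integer $B\ge\max\{W,1/\epsilon\}$, use the following threshold policy with memory $W$.

- If $h_t<k$, transmit whenever a packet is available.
- If $h_t=k$, transmit if and only if $A_t=0$ and $q_{t-1}+a_t>B$.
- If $h_t>k$, stay idle.

Thus the scheduler keeps a reserve of $B$ packets and lets it grow while the alarm is on.

*Delay.* If $q_s>B$, then $v_s\ge\mathbf 1\{h_s\le k\}-A_s$. Looking back to the last slot with $q_s\le B$, we get
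$$q_t\le B+\sup_{n\ge0}\sum_{s=t-n+1}^t\big(a_s-\mathbf 1\{h_s\le k\}+A_s\big).$$
Each sum is at most $2n$. For $n>B$ it is positive with probability at most $Ce^{-cn^{3/10}}$, by Hoeffding's inequality and Lemma 4(a),(b). Hence $\mathbb Eq_t\le3B+C$.

*Power.* The loss is at most $P_k\mathbf 1\{q_t=0\}$. Fix $t\ge B$, and let $\bar a(n)$, $\bar G(n)$ and $\bar A(n)$ denote averages over the $n$ slots ending at $t$. Except with probability $Ce^{-cB}+Ce^{-c\sqrt t}$,
$$\bar a(n)\ge\rho+3\epsilon\ \text{ for all }n\ge B,\qquad\bar G(t)\le\rho+2\epsilon.\tag{12}$$

Suppose that (12) holds and $q_t=0$. Let $t-L$ be the last slot up to $t$ with a transmission in state $k$, and put $L=t$ if there is none. Such a transmission leaves at least $B$ packets, so $L\ge B$. All later transmissions occur in good slots, and they empty the queue. Therefore $\bar G(L)\ge\bar a(L)\ge\rho+3\epsilon$.

Let $n$ be the least integer above $L$ with $\bar G(n)\le\rho+2\epsilon$. By (12), $n\le t$. By minimality,
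$$\bar G(n)\ge\bar G(n-1)-1/n\ge\rho+\epsilon .$$
Since $v_s\le G_s+1-A_s$ and $q_t=0$, we also have
$$1-\bar A(n)\ge\bar a(n)-\bar G(n)\ge\epsilon .$$
So the event of Lemma 4(c) occurs on the last $n$ slots for some $n>B$. Sum over $n$, using Lemma 4(a) instead when $W<W_0$. By (2),
$$\bar P-P_{\min}\le Ce^{-cB}+C\sum_{n>B}e^{-c\sqrt{n\log(1+W)}}\le Ce^{-c\sqrt{B\log(1+W)}}.$$

Finally, given $W$ and $\delta$, run this policy with memory $W_1=\min\{W,\lfloor\Lambda\rfloor\}$ and $B=\lceil C_2\Lambda^2/\log(1+W_1)\rceil$. For large $C_2$ and small $\delta$, we have $B\ge\max\{W_1,1/\epsilon\}$ and the power constraint holds. This proves the bound on $D_W^*$. Taking $W\ge\Lambda$ proves the bound on $D^*$. ∎

## V. Analysis at Breakpoints and with Continuous Adaptation

### A. The Optimal Tradeoffs

The first theorem covers the arrival rates left out of Theorem 2.

**Theorem 5.** *Consider (L1) with a Clarke-type spectrum. If $\alpha<F_1$, then $D^*(0)<\infty$. If $\alpha=F_k$ with $1\le k<M$, then as $\delta\downarrow0$,*
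$$D^*(\delta)\asymp D_1^*(\delta)\asymp\delta^{-1}\log(1/\delta).$$

**Theorem 6.** *Consider (L2) or (L3), and let $\delta\downarrow0$.*

*(a) If $\int S^2<\infty$, then $D^*(\delta)\asymp\delta^{-1/2}$.*

*(b) If $\int S^2=\infty$, then $\sqrt\delta\,D^*(\delta)\to\infty$.*

*(c) If $S$ is Clarke-type, then $D^*(\delta)\asymp\delta^{-1/2}\log(1/\delta)$.*

*Remark.* The lower bounds in Theorems 5 and 6 hold even if all gains and arrivals are known in advance. The upper bounds use no channel memory. In these regimes, prediction can improve the delay by at most a constant factor.

### B. Fluctuations of the Service Process

Put $\ell(u)=1$ if $\int S^2<\infty$, and $\ell(u)=\log(eu)$ if $S$ is Clarke-type. Statements involving $\ell$ refer to these two cases, in which $V_n\asymp n\ell(n)$.

**Lemma 7.** *Let $\xi_t=f_t(|g_t|,a_t,\zeta_t)$ be centered with $\|\xi_t\|_{10}\le K$, and let $Y_n=\xi_1+\dots+\xi_n$. For every $S$, $\|Y_n\|_{10}\le CK\sqrt{V_n}$. In the two cases above,*
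$$\big\|\max_{j\le n}|Y_j|\big\|_{10}\le CK\sqrt{n\ell(n)}\quad\text{for all }n.\tag{13}$$
*The same holds for sums taken backwards in time. Any process with $Y_0=0$ that obeys (13) satisfies*
$$\Pr\{Y_n\ge x+\vartheta n\text{ for some }n\}\le CK^{10}\Big(\frac{\ell(x/\vartheta)}{\vartheta x}\Big)^5,\qquad0<\vartheta\le x,\tag{14}$$
$$\mathbb E\sup_{n\ge0}(Y_n-\vartheta n)\le C(1+K^{10})\,\frac{\ell(1/\vartheta)}{\vartheta},\qquad0<\vartheta\le1.\tag{15}$$

*Proof.* Given $g$, the variables $\xi_t-\mathbb E[\xi_t\mid g]$ are independent and centered. By the Marcinkiewicz–Zygmund inequality, their sum has $L^{10}$ norm at most $CK\sqrt n$. We may therefore assume that $\xi_t$ depends only on $|g_t|$.

Let $\mathcal L$ be the Ornstein–Uhlenbeck operator of a standard Gaussian vector. Meyer's inequalities [18, Thm. 1.5.1], combined with the Gaussian $L^p$ Poincaré inequality, give
$$\|\mathcal LH\|_{10}\asymp\big\|\,|\nabla^2H|_{\rm HS}\big\|_{10}$$
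whenever $\mathbb EH=0$ and $\mathbb E\nabla H=0$. The constants do not depend on the dimension.

Identify $\mathbb C$ with $\mathbb R^2$ and write $\sqrt2\,g_t=O_tX$, with $X$ a standard Gaussian vector. Then $O_tO_t^{\mathsf T}$ is the identity and $O_sO_t^{\mathsf T}$ has operator norm $|r_{s-t}|$. Write $\xi_t=(\mathcal LH_t)(O_tX)$ with $H_t$ centered. Each $H_t$ is even, so its gradient has mean zero. For $H=\sum_tH_t(O_tX)$ we have $\mathcal LH=Y_n$ and
$$|\nabla^2H|_{\rm HS}^2\le\sum_{s,t}|r_{s-t}|^2\,|\nabla^2H_s|_{\rm HS}\,|\nabla^2H_t|_{\rm HS}.$$
Taking $L^5$ norms gives $\|Y_n\|_{10}^2\le CK^2V_n$.

For (13), split each partial sum into dyadic blocks, at most one of each length. The maximum then has norm at most
$$\sum_{2^i\le n}(n/2^i)^{1/10}\,CK\sqrt{2^i\ell(n)}\le CK\sqrt{n\ell(n)} .$$
For (14), put $n_0=\lceil x/\vartheta\rceil$. The event implies $\max_{j\le2^in_0}Y_j\ge2^{i-1}x$ for some $i\ge0$. Apply Markov's inequality with (13), and sum over $i$. For (15), put $x=u\,\ell(1/\vartheta)/\vartheta$ with $u\ge1$. The bound in (14) is then at most $CK^{10}(\log(eu)/u)^5$, which is integrable in $u$. ∎

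**Lemma 8.** *Let $v_t^*=f(|g_t|)$ have mean $\alpha$ and finite moments, with $f$ nondecreasing and not almost surely constant. Suppose that a schedule, causal or not, satisfies*
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E|v_t-v_t^*|\le\theta .$$
*Then, for every $S$ and $n$,*
$$2\alpha\bar D\ge c\sqrt{V_n}-n\theta.\tag{16}$$
*In the two cases above, $\bar D\ge c\,\ell(1/\theta)/\theta$ for small $\theta$.*

*Proof.* Let $Y=\sum_{t=1}^n(a_t-v_t^*)$ and $Z=\sum_{t=1}^n|g_t|^2$. The identity
$$\mathbb E[\,|g_t|^2-1\mid g_s]=|r_{t-s}|^2(|g_s|^2-1)$$
gives $\operatorname{Var}Z=V_n$ and $\operatorname{Cov}(Y,Z)=-V_n\operatorname{Cov}(v_0^*,|g_0|^2)$. The last covariance is positive, so $\|Y\|_2\ge c\sqrt{V_n}$. By Hölder's inequality and Lemma 7,
$$\mathbb E|Y|\ge\|Y\|_2^3/\|Y\|_4^2\ge c\sqrt{V_n}.$$
The queue recursion gives
$$\Big|\sum_{t=s+1}^{s+n}(a_t-v_t^*)\Big|\le q_s+q_{s+n}+\sum_{t=s+1}^{s+n}|v_t-v_t^*| .$$
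Taking expectations and averaging over $s$ proves (16). For the last claim, take $n=\lceil c'\theta^{-2}\ell(1/\theta)\rceil$ with $c'$ small. ∎

*Proof of Theorem 5.* If $\alpha<F_1$, transmit only in state $1$, whenever a packet is available. The loss is zero. Lindley's recursion and (15), with $\vartheta=F_1-\alpha$, bound the mean queue.

Let $\alpha=F_k$ and $v_t^*=\mathbf 1\{h_t\le k\}$. Then $e_t(v_t)\ge\frac12(P_{k+1}-P_k)|v_t-v_t^*|$. By (2), Lemma 8 applies with $\theta=C\delta$, and the lower bound follows.

For the upper bound, put $\vartheta=\delta/P_{k+1}$. Send an available packet whenever $h_t\le k$, and with probability $\vartheta/(F_{k+1}-F_k)$ when $h_t=k+1$. The power is at most $P_{\min}+\delta$. The offered service rate is $\alpha+\vartheta$, so (15) gives $\bar D\le C\delta^{-1}\log(1/\delta)$. ∎

### C. Continuous Adaptation

*Proof of Theorem 6.* At price $\mu\ge0$ and amplitude $z$, the function $\Phi_t(v)-\mu v$ is minimized by
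$$v^\mu(z)=\mathbf 1\{\mu z^2\ge1\}\ \text{ in (L2)},\qquad v^\mu(z)=\chi^{-1}\log^+(\mu z^2)\ \text{ in (L3)}.$$
We write $v_t^\mu=v^\mu(|g_t|)$. The derivative of $\mathbb Ev_t^\mu$ in $\mu$ is $\mu^{-2}e^{-1/\mu}$ in (L2) and $(\chi\mu)^{-1}e^{-1/\mu}$ in (L3), and $\mathbb Ev_t^\lambda=\alpha$. Integration against the Rayleigh density gives, for $0\le\mu\le2\lambda$ and $d\ge0$,
$$c|\mu-\lambda|\le|\mathbb Ev_t^\mu-\alpha|\le\mathbb E\big[(1+|g_t|)^{10}|v_t^\mu-v_t^\lambda|\big]\le C|\mu-\lambda|,\tag{17}$$
$$0\le\mathbb E\big[v^\mu(|g_t|+d)-v_t^\mu\big]\le Cd.\tag{18}$$
By the optimality of $v_t^\mu$, every action $v$ satisfies
$$e_t(v)\ge e_t(v_t^\mu)+(\mu-\lambda)(v-v_t^\mu).\tag{19}$$

*Lower bounds.* Apply (19) with $\mu=\lambda\pm\sqrt\delta$ to get
$$|v_t-v_t^\lambda|\le e_t(v_t)/\sqrt\delta+v_t^{\lambda+\sqrt\delta}-v_t^{\lambda-\sqrt\delta}.$$
By (2) and (17), Lemma 8 applies with $\theta=C\sqrt\delta$. This gives the lower bounds in (a) and (c). For (b), take $n=\lceil1/\delta\rceil$ in (16) and use $V_n/n\to\infty$.

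*The policy.* For small $\theta$, put $B=\ell(1/\theta)/\theta$ and $x_0=B\sqrt{\theta/\lambda}\ge(\lambda\theta)^{-1/2}\ge2$. Define
$$\mu(q)=\begin{cases}0,&q\le x_0,\\ \lambda-\theta B^2/q^2,&x_0<q\le B,\\ \lambda+\theta,&q>B,\end{cases}\qquad v_t=\min\big\{v_t^{\mu(q_{t-1})},\,x_0/2\big\}.$$
This is feasible because $v_t=0$ when $q_{t-1}\le x_0$. It suffices to prove $\bar D\le CB$ and $\bar P-P_{\min}\le C\theta^2$, and then take $\theta=c\sqrt\delta$.

*Delay.* Markov's inequality gives
$$\mathbb E\big[v_t^{2\lambda}\mathbf 1\{v_t^{2\lambda}>x_0/2\}\big]\le Cx_0^{-4}\le C\theta^2.\tag{20}$$
Looking back to the last slot with $q_s\le B$, we have
$$q_t\le B+1+\sup_{n\ge0}\sum_{s=t-n+1}^t\big(a_s-\min\{v_s^{\lambda+\theta},x_0/2\}\big).$$
By (17) and (20), the terms have mean at most $-c\theta$. So (15) gives $\mathbb Eq_t\le CB$.

*Short queues are rare.* The queue is correlated with the current gain, so we need a conditional bound. We claim that for all sufficiently large $t$ and all $x\ge x_0$,
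$$\Pr\{q_{t-1}\le x\mid g_t\}\le C(1+|g_t|)^{10}(x/B)^5.\tag{21}$$
We may assume $x\le B/2$. Put $\mu=\mu(2x)$ and $\vartheta=\alpha-\mathbb Ev_t^\mu$. By (17), $\vartheta\asymp\theta B^2/x^2$. If $q_{t-1}\le x$, then for some $n$,
$$\sum_{j=1}^n(v_{t-j}^\mu-a_{t-j})\ge(x-\vartheta n)/2.\tag{22}$$
To see this, let $s<t$ be the last slot with $q_s>2x$. Then $q_{s+1}\ge3x/2$, and the price in slots $s+2,\dots,t-1$ is at most $\mu$. The sum over these slots is thus at least $x/2$. If there is no such $s$, the sum with $n=t-1$ is at least $-x$, which suffices for large $t$.

Write $g_{t-j}=\overline{r_j}\,g_t+y_j$, where $(y_j)$ is independent of $g_t$. Given $g_t=z$, the past gains are distributed as $(\overline{r_j}z+y_j)$. Put $K=1+|z|$. The event $\{|g_t|\le1\}$ is independent of $(y,a)$ and has probability above $1/2$. On it,
$$|\overline{r_j}z+y_j|\le|g_{t-j}|+K|r_j| .$$
Since $v^\mu$ is nondecreasing, the conditional probability of (22) is at most twice the unconditional probability that $Y_n\ge(x+\vartheta n)/2$ for some $n$, where
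$$Y_n=\sum_{j=1}^n\big(v^\mu(|g_{t-j}|+K|r_j|)-a_{t-j}+\vartheta\big).$$
The summands have $L^{10}$ norm at most $CK$. By (18) and the Cauchy–Schwarz inequality,
$$0\le\mathbb EY_n\le CK\sum_{j=1}^n|r_j|\le CK\sqrt{V_{2n}} .$$
Applying Lemma 7 to $Y_n-\mathbb EY_n$, we see that $Y$ itself obeys (13). Now (14) proves (21), because $\ell(x/\vartheta)\le C\ell(1/\theta)$ and $\vartheta x\asymp\ell(1/\theta)B/x$.

*Power.* Taking $v=v_t^\lambda$ in (19) gives $e_t(v_t^\mu)\le(\mu-\lambda)(v_t^\mu-v_t^\lambda)$. The cap $x_0/2$ can be active only in (L3). When it is, convexity shows that it adds at most $e_t(0)\le\lambda v_t^\lambda$ to the loss. By (20), this contributes $O(\theta^2)$ in expectation.

Let $x$ range over the values $2^jx_0<2B$ with $j\ge0$, and put $\mu_x=(\lambda-4\theta B^2/x^2)^+$. Every $q\le B$ satisfies $q\le x$ and $\mu_x\le\mu(q)\le\lambda$ for one of these $x$. By (17) and (21), for large $t$,
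$$\begin{aligned}\mathbb Ee_t(v_t)&\le C\theta^2+\sum_x(\lambda-\mu_x)\,\mathbb E\big[(v_t^\lambda-v_t^{\mu_x})\mathbf 1\{q_{t-1}\le x\}\big]\\&\le C\theta^2+C\sum_x\theta^2(B/x)^4(x/B)^5\le C\theta^2 .\end{aligned}$$
Together with (2), this completes the proof. ∎

## VI. Conclusions

We determined the order of the optimal delay near the minimum power under Clarke-type Rayleigh fading with Bernoulli arrivals. The results cover the $M$-state fixed-modulation link at every arrival rate, as well as channel inversion and rate adaptation. None of the three divergent laws for independent fading carries over. For the continuous links, the square-root law holds exactly when the Doppler spectral density is square integrable.

For the $M$-state link with an arrival rate inside a linear piece other than the first, the structure of a good scheduler changes as well. Thresholds with any fixed channel memory lose a factor of order $\log\log(1/\delta)$. One moving average over about $\log(1/\delta)$ slots removes this loss.

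These statements are asymptotic. The constants in Lemma 4 are large, so we make no claim about the size of the gain at practical power budgets. Finding the leading constants remains open.
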